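# A short proof that denoising diffusion probabilistic models adapt to unknown low dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Wei and Chen (2024) proved that the number of steps needed by the denoising diffusion probabilistic model (DDPM) to reach a given KL accuracy is nearly linear in the intrinsic dimension of the data. We give a short, self-contained proof of their theorem. It rests on two lemmas of a few lines each, both derived from the fact that a log-likelihood ratio has nonpositive mean under its reference measure. The proof needs no stochastic calculus or tail bounds. It also avoids mutual information and the I-MMSE identity, on which later simplifications rely. The theorem is recovered in full, for every admissible schedule and with inexact scores.

## 1 Introduction

Diffusion models generate data by repeatedly denoising a Gaussian vector. Each step costs one evaluation of a learned score function, so the number of steps determines the cost of sampling. For the DDPM (Ho et al., 2020), general KL guarantees ask for a number of steps nearly linear in the ambient dimension $d$ (Benton et al., 2024). Far fewer are used in practice, and a common explanation is that the data have intrinsic dimension $k\ll d$.

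Li and Yan (2024) made this explanation rigorous, with a step count of order $k^4$ up to logarithms. Azangulov et al. (2024) obtained $k^3$ for data on manifolds. Nearly linear dependence was then proved by Potaptchik et al. (2024) for manifolds, and by Huang, Wei and Chen (2024) under a covering-number assumption.

The latter proof interpolates the sampler by a stochastic differential equation (SDE). It then uses Girsanov's theorem, Itô's formula, a stochastic localization identity and a high-probability analysis of the posterior. Information-theoretic arguments have since shortened the route. They draw on the I-MMSE identity of Guo et al. (2005), which computes the derivative of mutual information along a continuum of noise levels. The theorem itself concerns only finitely many Gaussian steps. Can it be proved directly from those steps?

**Main contributions.** We show that it can. Let $Z$ be standard Gaussian, let $V$ be independent of $Z$, and let $e^{\phi}$ be the density of $Y=V+Z$ relative to the law of $Z$. Jensen's inequality gives $\mathbb E\,\phi(Z)\le0$, and we use this fact twice.

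- The function $\phi$ is convex, and its gradient is the posterior mean of $V$. Hence
$$
\mathsf{KL}(Y\,\|\,Z)=\mathbb E\,\phi(Y)\le \mathbb E\,\phi(Z)+\mathbb E\langle\nabla\phi(Y),V\rangle\le \mathbb E\big\|\mathbb E[V\mid Y]\big\|^2 .
$$
This line bounds the discretization error of a DDPM step by the drop in denoising error during that step.
- For $V$ uniform on a finite set, the same fact bounds the risk of rounding a noisy observation to the nearest point of a cover. This controls the denoising error by the metric entropy.

One summation by parts then finishes the proof.

**The closest earlier work.** Reeves and Pfister (2025) compare a diffusion sampler with a Gaussian random walk in discrete time, and we adopt their comparison. They express the error through mutual information and bound it with the I-MMSE identity. Aghapour and Bayraktar (2026) and Wainwright (2026) obtain entropy and rate-distortion bounds that sharpen the low-dimensional theory. Our contribution is the shorter argument, and we claim no new rate. Section 4.2 gives a detailed comparison.

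**Notation.** We write $f\lesssim g$ if $f\le Cg$ for a universal constant $C$. The Euclidean norm is $\|\cdot\|$, the law of $X$ is $\mathcal L(X)$, and $\pi_d=\mathcal N(0,I_d)$. For a finite set $\mathcal C$, let $\mathsf{dist}(x,\mathcal C)=\min_{c\in\mathcal C}\|x-c\|$.

## 2 Preliminaries

**The DDPM sampler.** Let $X_0\sim p_{\mathsf{data}}$ have finite second moment, and let $W\sim\pi_d$ be independent of it. Denote by $q_t$ the law, and for $t>0$ the density, of
$$
X_t=e^{-t}X_0+\sqrt{1-e^{-2t}}\,W .
$$
Fix times $0=t_0<\dots<t_N=T-\delta$ with $\delta>0$, and put
$$
\Delta_n=t_{n+1}-t_n,\qquad \alpha_n=e^{-2\Delta_n},\qquad \bar\alpha_n=e^{-2(T-t_n)} .
$$
Given estimates $\widehat s_t$ of the scores $s_t=\nabla\log q_t$, the sampler draws independent $Y_{t_0},Z_0,\dots,Z_{N-1}\sim\pi_d$ and computes
$$
Y_{t_{n+1}}=\frac{Y_{t_n}+(1-\alpha_n)\widehat s_{T-t_n}(Y_{t_n})}{\sqrt{\alpha_n}}+\sqrt{\frac{(1-\alpha_n)(1-\bar\alpha_{n+1})}{1-\bar\alpha_n}}\;Z_n . \tag{1}
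$$
Its output law is $p_{\mathsf{out}}=\mathcal L(Y_{t_N})$.

**Score functions.** Differentiating the Gaussian convolution $q_{T-t_n}$ gives Tweedie's formula,
$$
\mu_n(y):=\mathbb E[X_0\mid X_{T-t_n}=y]=\frac{y+(1-\bar\alpha_n)s_{T-t_n}(y)}{\sqrt{\bar\alpha_n}} . \tag{2}
$$
Define $\widehat\mu_n$ by the right-hand side, with $\widehat s$ in place of $s$.

## 3 DDPM as a rescaled random walk

Define the signal-to-noise ratios, their increments and a scale factor by
$$
\lambda_n=\frac{\bar\alpha_n}{1-\bar\alpha_n},\qquad h_n=\lambda_{n+1}-\lambda_n,\qquad \eta_n=\frac{\sqrt{\bar\alpha_n}}{1-\bar\alpha_n}.
$$
In terms of $\widehat U_n=\eta_nY_{t_n}$, the update (1) reads
$$
\widehat U_{n+1}=\widehat U_n+h_n\,\widehat\mu_n(\widehat U_n/\eta_n)+\sqrt{h_n}\,Z_n . \tag{3}
$$
Appendix A checks the coefficients. The same rescaling appears in Huang et al. (2024, Appendix A).

Following Reeves and Pfister (2025), we compare (3) with the walk whose drift is the data point itself:
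$$
U_0=\lambda_0X_0+\sqrt{\lambda_0}\,W,\qquad U_{n+1}=U_n+h_nX_0+\sqrt{h_n}\,W_n . \tag{4}
$$
Here $W_0,W_1,\dots\sim\pi_d$ are independent of each other and of $(X_0,W)$. Let $\mathcal F_n=\sigma(U_0,\dots,U_n)$. We need two properties.

- *Marginals.* The vector $U_n-\lambda_nX_0$ is $\mathcal N(0,\lambda_nI_d)$ and is independent of $X_0$. Hence $(X_0,U_n/\eta_n)$ has the same law as $(X_0,X_{T-t_n})$.
- *Sufficiency.* Multiplying the Gaussian densities in (4) shows that the likelihood of $(U_0,\dots,U_n)$ given $X_0=x$ depends on $x$ only through $\exp(\langle U_n,x\rangle-\lambda_n\|x\|^2/2)$. By Bayes' rule,
$$
M_n:=\mathbb E[X_0\mid\mathcal F_n]=\mathbb E[X_0\mid U_n]=\mu_n(U_n/\eta_n). \tag{5}
$$

## 4 Main results

### 4.1 Assumptions and key quantities

We use the setting of Huang et al. (2024), with intrinsic dimension $k\ge2$.

**Assumption 1 (Intrinsic dimension).** Let $\varepsilon_0=k^{-C_0}$ for a sufficiently large constant $C_0$. The support of $p_{\mathsf{data}}$ can be covered by at most $\exp\big(C_{\mathsf{cover}}\,k\log(1/\varepsilon_0)\big)$ balls of radius $\varepsilon_0$, where $C_{\mathsf{cover}}$ is a constant.

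**Assumption 2 (Step sizes).** For some $\kappa\le0.9$, we have $\Delta_n\le\kappa\min\{1,T-t_n\}$ for all $0\le n<N$.

Huang et al. also list the index $n=N$, with $t_{N+1}=T$. The sampler never takes that step, and including it would force $\kappa\ge1$, so we do not impose it.

**Assumption 3 (Score error).**
$$
\sum_{n=0}^{N-1}\Delta_n\,\mathbb E\big\|s_{T-t_n}(X_{T-t_n})-\widehat s_{T-t_n}(X_{T-t_n})\big\|^2\le\varepsilon_{\mathsf{score}}^2<\infty .
$$

### 4.2 Convergence guarantees for DDPM

The proof is most easily written for an arbitrary finite set approximating the data.

**Theorem 1.** *Let $T>1$, and let Assumptions 2 and 3 hold. For a nonempty finite set $\mathcal C\subset\mathbb R^d$, put*
$$
H=8\log|\mathcal C|+\delta^{-1}\,\mathbb E\,\mathsf{dist}(X_0,\mathcal C)^2 .
$$
*Then*
$$
\mathsf{KL}(q_\delta\,\|\,p_{\mathsf{out}})\lesssim\kappa^2NH+\varepsilon_{\mathsf{score}}^2+\big(d+\mathbb E\|X_0\|^2\big)e^{-2T}.
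$$

**Corollary 1.** *Let $T>1$ and $1/\mathrm{poly}(k)\lesssim\delta<1$, and let Assumptions 1–3 hold. Then*
$$
\mathsf{KL}(q_\delta\,\|\,p_{\mathsf{out}})\lesssim\kappa^2Nk\log k+\varepsilon_{\mathsf{score}}^2+\big(d+\mathbb E\|X_0\|^2\big)e^{-2T}. \tag{6}
$$

*Proof.* Take $\mathcal C$ to be the centers of the cover. Then $\log|\mathcal C|\lesssim k\log k$, and $\mathsf{dist}(X_0,\mathcal C)\le\varepsilon_0$ almost surely. Since $C_0$ is sufficiently large, $\varepsilon_0^2\lesssim\delta$. Hence $H\lesssim k\log k$. ∎

Corollary 1 contains the main theorem of Huang et al. (2024, Theorem 2). Their bound is (6) plus the nonnegative term $\kappa\min\{\mathbb E\|X_0\|^2,Tk\log k\}$. They further assume that $d$ and the radius of the support are polynomial in $k$. Our requirement on $C_0$ is no stronger than theirs, since their Appendix C.3 chooses it so that $\varepsilon_0^2\le1-e^{-2\delta}\le2\delta$.

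Their step count also follows. Take $N/2$ equal steps on $[0,T-1]$, and let $T-t_n$ decrease geometrically from $1$ to $\delta$ in the remaining $N/2$ steps. This schedule admits $\kappa=2L/N$, where $L=T+\log(1/\delta)$. For $0<\varepsilon<1$, choose $T=1+\frac12\log\big((d+\mathbb E\|X_0\|^2)/\varepsilon^2\big)$. Then every even $N\ge3L^2k\log k/\varepsilon^2$ gives an error of order at most $\varepsilon^2+\varepsilon_{\mathsf{score}}^2$.

**Comparison with earlier proofs.** The proofs have two substantial tasks, which they handle as follows.

| | Reducing KL error to denoising error | Bringing in the metric entropy |
|---|---|---|
| Huang et al. (2024) | Reverse SDE, Girsanov's theorem, Itô's formula, stochastic localization | Typical sets and posterior tail bounds |
| Information-theoretic route | An entropy identity with I-MMSE, or Girsanov's theorem | I-MMSE and a bound on mutual information by quantization |
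| This paper | Tangent inequality for a convex function | Rounding to the nearest center |

Our inequality (9) below, with an extra factor $1/2$, follows from Lemma 2 of Reeves and Pfister (2025) together with the I-MMSE identity, which they cite. Wainwright (2026, Theorem 1 and Proposition 3) analyzes an Euler scheme for an innovations SDE through the derivative of the denoising error, and bounds the resulting integral by rate-distortion quantities. Aghapour and Bayraktar (2026) use I-MMSE to prove an entropy analogue of our Lemma 2 for discrete signals.

The simplification here comes from giving up the factor $1/2$. Convexity then suffices, and no noise level between two grid points is ever considered.

## 5 Main analysis (Proof of Theorem 1)

We use only standard properties of KL divergence: the chain rule, data processing, convexity and the formula for two Gaussians. The two lemmas are proved in Appendix B. Write
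$$
\widehat M_n=\widehat\mu_n(U_n/\eta_n),\qquad m_n=\mathbb E\|X_0-M_n\|^2 .
$$
Conditional expectations are orthogonal projections, so
$$
\mathbb E\|M_{n+1}-M_n\|^2=m_n-m_{n+1}\ge0 . \tag{7}
$$

**Step 1: Bounding the KL divergence between the two walks.** Apply data processing and the chain rule to the laws of $(U_n)_{n\le N}$ and $(\widehat U_n)_{n\le N}$. This gives
$$
\mathsf{KL}(q_\delta\,\|\,p_{\mathsf{out}})\le\mathsf{KL}(q_T\,\|\,\pi_d)+\sum_{n=0}^{N-1}K_n, \tag{8}
$$
where
$$
K_n=\mathbb E\,\mathsf{KL}\Big(\mathcal L(U_{n+1}\mid\mathcal F_n)\,\Big\|\,\mathcal N\big(U_n+h_n\widehat M_n,\;h_nI_d\big)\Big).
$$

**Lemma 1.** *Let $V$ have finite second moment, and let $Z\sim\pi_d$ be independent of $V$. Then*
$$
\mathsf{KL}\big(\mathcal L(V+Z)\,\|\,\pi_d\big)\le\mathbb E\big\|\mathbb E[V\mid V+Z]\big\|^2 .
$$

*Remark 1.* Up to a factor of two, this is the Gaussian logarithmic Sobolev inequality of Gross (1975), restricted to Gaussian mixtures. We do not use that inequality. Combining Jensen's inequality with a tangent bound is in the spirit of the entropy inequalities for convex functions in Ledoux (1997).

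Condition on $\mathcal F_n$. The bijection $u\mapsto(u-U_n-h_n\widehat M_n)/\sqrt{h_n}$ sends the Gaussian law in $K_n$ to $\pi_d$. It sends $U_{n+1}$ to $V+W_n$, where $V=\sqrt{h_n}(X_0-\widehat M_n)$ is conditionally independent of $W_n$.

Given $\mathcal F_n$, observing $V+W_n$ is the same as observing $U_{n+1}$. The posterior mean of $V$ is therefore $\sqrt{h_n}(M_{n+1}-\widehat M_n)$. Lemma 1, orthogonality and (7) give
$$
K_n\le h_n\,\mathbb E\|M_{n+1}-\widehat M_n\|^2=h_n\,\mathbb E\|M_n-\widehat M_n\|^2+h_n(m_n-m_{n+1}). \tag{9}
$$

**Step 2: Bounding the score term.** Assumption 2 implies
$$
h_n\le60\,\eta_n^2\Delta_n\qquad\text{and}\qquad h_n\le\rho\lambda_n,\quad\text{where }\rho=70\kappa , \tag{10}
$$
as checked in Appendix A. By (2) and (5),
$$
M_n-\widehat M_n=\eta_n^{-1}\,(s_{T-t_n}-\widehat s_{T-t_n})(U_n/\eta_n).
$$
Since $U_n/\eta_n\sim q_{T-t_n}$, Assumption 3 yields
$$
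\sum_{n=0}^{N-1}h_n\,\mathbb E\|M_n-\widehat M_n\|^2\le60\,\varepsilon_{\mathsf{score}}^2 . \tag{11}
$$

**Step 3: Bounding the discretization term.** The geometry of the data enters only through the next lemma.

**Lemma 2.** *Let $U=\lambda X_0+\sqrt\lambda\,Z$, where $\lambda>0$ and $Z\sim\pi_d$ is independent of $X_0$. For every nonempty finite $\mathcal C\subset\mathbb R^d$,*
$$
\lambda\,\mathbb E\big\|X_0-\mathbb E[X_0\mid U]\big\|^2\le8\log|\mathcal C|+2\lambda\,\mathbb E\,\mathsf{dist}(X_0,\mathcal C)^2 .
$$

*Remark 2.* This is the classical oracle inequality for least squares over a finite set. Our proof uses the offset form of the argument, as in Liang, Rakhlin and Sridharan (2015).

Since $\lambda_n\le\lambda_N=1/(e^{2\delta}-1)\le1/(2\delta)$, Lemma 2 gives $\lambda_nm_n\le H$. By (7) and (10), it follows that $h_nm_{n+1}\le\rho\lambda_nm_n\le\rho H$. Summing by parts,
$$
\begin{aligned}
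\sum_{n=0}^{N-1}h_n(m_n-m_{n+1})&\le\rho\sum_{n=0}^{N-1}\lambda_n(m_n-m_{n+1})\\
&=\rho\Big(\lambda_0m_0-\lambda_Nm_N+\sum_{n=0}^{N-1}h_nm_{n+1}\Big)\\
&\le\rho\lambda_0m_0+\rho^2NH .
\end{aligned}\tag{12}
$$
Summation by parts plays the same role in Benton et al. (2024) and Huang et al. (2024).

**Step 4: Combining the bounds.** We have $\bar\alpha_0=e^{-2T}<1/2$, $\rho\le63$ and $m_0\le\mathbb E\|X_0\|^2$. Hence $\rho\lambda_0m_0\lesssim e^{-2T}\,\mathbb E\|X_0\|^2$.

Finally, $q_T$ is a mixture of the laws $\mathcal N\big(\sqrt{\bar\alpha_0}\,x,(1-\bar\alpha_0)I_d\big)$. By convexity of KL divergence,
$$
\mathsf{KL}(q_T\,\|\,\pi_d)\le\frac{\bar\alpha_0}{2}\,\mathbb E\|X_0\|^2+\frac d2\Big(\log\frac1{1-\bar\alpha_0}-\bar\alpha_0\Big)\le\frac12\big(d+\mathbb E\|X_0\|^2\big)e^{-2T}.
$$
Substituting these bounds, together with (9), (11) and (12), into (8) proves Theorem 1. ∎

## 6 Discussion

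The proof shows why $d$ is absent from the discretization error. With the DDPM coefficients, the walks (3) and (4) have exactly the same noise variance, so only their drifts need to be compared. That comparison is governed by the error of the best denoiser, which is at most the error of rounding to a cover.

The method can also replace $\kappa^2NH$ by $\kappa H$. This is the sharper form given by the information-theoretic analyses, and it saves one factor of $L$ in the step count. Appendix C proves this refinement, which is not needed for Theorem 1.

## Appendix A. Proofs of (3) and (10)

Since $\bar\alpha_n=\alpha_n\bar\alpha_{n+1}$, we have
$$
h_n=\lambda_{n+1}\frac{1-\alpha_n}{1-\bar\alpha_n},\qquad\frac{\eta_{n+1}}{\sqrt{\alpha_n}}=\frac{\lambda_{n+1}}{\sqrt{\bar\alpha_n}},\qquad\eta_n^2(1-\bar\alpha_n)=\lambda_n .
$$
Multiply (1) by $\eta_{n+1}$. The coefficient of $Y_{t_n}$ becomes $\eta_n+h_n/\sqrt{\bar\alpha_n}$, that of the score becomes $h_n(1-\bar\alpha_n)/\sqrt{\bar\alpha_n}$, and the noise variance becomes $h_n$. This is (3).

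For (10), note that $g(u)=1-e^{-2u}$ is increasing and concave, with $g(0)=0$ and $g(1)>6/7$. Since $T-t_{n+1}\ge(T-t_n)/10$, it follows that
$$
1-\bar\alpha_{n+1}\ge\tfrac1{10}(1-\bar\alpha_n),\qquad1-\bar\alpha_n\ge\tfrac67\min\{1,T-t_n\}.
$$
Also $e^{2\Delta_n}-1\le6\Delta_n$, because $\Delta_n\le0.9$. Therefore
$$
\frac{h_n}{\eta_n^2}=(e^{2\Delta_n}-1)\frac{1-\bar\alpha_n}{1-\bar\alpha_{n+1}}\le60\Delta_n,\qquad\frac{h_n}{\lambda_n}\le\frac{60\Delta_n}{1-\bar\alpha_n}\le70\kappa .\qquad∎
$$

## Appendix B. Proofs of the main lemmas

For a probability measure $\nu$ on $\mathbb R^d$ with finite second moment, define
$$
\phi_\nu(y)=\log\int e^{\langle y,v\rangle-\|v\|^2/2}\,\nu(\mathrm dv).
$$
Then $e^{\phi_\nu}$ is the density of $\nu*\pi_d$ relative to $\pi_d$. The function $\phi_\nu$ is at most $\|y\|^2/2$, and by Jensen's inequality it is bounded below by an affine function. It is thus integrable under any law with finite second moment. For $Z\sim\pi_d$, Jensen's inequality gives
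$$
\mathbb E\,\phi_\nu(Z)\le\log\mathbb E\,e^{\phi_\nu(Z)}=0 . \tag{13}
$$

### B.1 Proof of Lemma 1

Let $\nu=\mathcal L(V)$ and $Y=V+Z$. As the logarithm of an everywhere finite Laplace transform, $\phi_\nu$ is smooth and convex. Bayes' rule gives $\nabla\phi_\nu(Y)=\mathbb E[V\mid Y]$. The tangent inequality at $Y$ therefore reads
$$
\phi_\nu(Y)\le\phi_\nu(Z)+\big\langle\mathbb E[V\mid Y],\,V\big\rangle .
$$
Take expectations. The left side becomes $\mathsf{KL}(\mathcal L(Y)\,\|\,\pi_d)$. By (13), the right side is at most $\mathbb E\|\mathbb E[V\mid Y]\|^2$. ∎

### B.2 Proof of Lemma 2

Let $\widehat c$ and $c^*$ be the points of $\mathcal C$ nearest to $U/\lambda$ and to $X_0$, respectively, with ties broken in a fixed order. Put $v_c=\sqrt\lambda\,(c-X_0)$. The choice of $\widehat c$ gives $\|v_{\widehat c}-Z\|^2\le\|v_{c^*}-Z\|^2$. Since $v_{c^*}$ is independent of $Z$, expanding and taking expectations yields
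$$
\mathbb E\|v_{\widehat c}\|^2\le\mathbb E\|v_{c^*}\|^2+2\,\mathbb E\langle Z,v_{\widehat c}\rangle .
$$
Conditionally on $X_0$, apply (13) with $\nu$ uniform on $\{v_c/2:c\in\mathcal C\}$. Keeping only the term $c=\widehat c$ inside the logarithm gives
$$
\tfrac12\,\mathbb E\langle Z,v_{\widehat c}\rangle-\tfrac18\,\mathbb E\|v_{\widehat c}\|^2\le\log|\mathcal C| .
$$
All these expectations are finite, and the two displays combine to
$$
\lambda\,\mathbb E\|\widehat c-X_0\|^2=\mathbb E\|v_{\widehat c}\|^2\le8\log|\mathcal C|+2\lambda\,\mathbb E\,\mathsf{dist}(X_0,\mathcal C)^2 .
$$
Since $\widehat c$ is a function of $U$, its mean squared error is at least that of $\mathbb E[X_0\mid U]$. ∎

## Appendix C. An optional refinement

We prove that
$$
\lambda_0m_0+\sum_{n=0}^{N-1}h_nm_{n+1}\le H . \tag{14}
$$
Inserted in (12), this replaces $\kappa^2NH$ by $\kappa H$ in Theorem 1. The proof substitutes exponential weights for rounding and uses the standard potential argument for such weights (see, e.g., Catoni, 2004).

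Extend (4) to $n=-1$ by setting $U_{-1}=0$, $\lambda_{-1}=0$, $h_{-1}=\lambda_0$ and $W_{-1}=W$. For $c\in\mathcal C$, put $a_c=(c-X_0)/2$ and
$$
w_n(c)=e^{\langle U_n-\lambda_nX_0,\,a_c\rangle-\lambda_n\|a_c\|^2},\qquad S_n=\sum_cw_n(c),\qquad\nu_n=w_n/S_n .
$$
Expanding the exponent shows that $\nu_n(c)\propto\exp(\langle U_n,c\rangle/2-\lambda_n\|c\|^2/4)$. Thus the mean of $\nu_n$ is an estimator based on $U_n$ alone, and $m_n\le4\,\mathbb E\sum_c\nu_n(c)\|a_c\|^2$. By Jensen's inequality,
$$
\begin{aligned}
\frac{h_n}2\sum_c\nu_{n+1}(c)\|a_c\|^2&\le\log\sum_c\nu_{n+1}(c)\,e^{h_n\|a_c\|^2/2}\\
&=\log\frac{S_n}{S_{n+1}}+\log\sum_c\nu_n(c)\,e^{\sqrt{h_n}\langle W_n,a_c\rangle-h_n\|a_c\|^2/2}.
\end{aligned}
$$
The last term has nonpositive mean, by (13) applied conditionally on $(X_0,U_n)$. Each $\log S_n$ is integrable because $\mathcal C$ is finite and $\mathbb E\|X_0\|^2<\infty$.

Now take expectations and sum over $-1\le n<N$. With $c^*$ as in Appendix B.2, we have $S_{-1}=|\mathcal C|$ and $S_N\ge w_N(c^*)$, so
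$$
\frac18\sum_{n=-1}^{N-1}h_nm_{n+1}\le\log|\mathcal C|+\frac{\lambda_N}4\,\mathbb E\,\mathsf{dist}(X_0,\mathcal C)^2\le\frac H8 .
$$
This is (14). ∎
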